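# The price of robustness in time-periodic parabolic optimal control with different control and observation domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** For time-periodic parabolic optimal control with different control and observation domains, Kollmann and Kolmbauer gave a MinRes preconditioner that is robust in all data except the cost coefficient $\lambda$. We prove three obstructions to removing this exception, for linear finite elements on the unit square. First, for block-diagonal preconditioners whose norms are stable under a smooth cut-off, the best condition number bound that is uniform in the diffusion coefficient has order exactly $\lambda^{-1/2}$. Second, with constant coefficients, arbitrary unions of elements as domains and polynomially small $\lambda$, the optimality system is as hard as a general nearest-neighbour linear system on a grid. A $\lambda$-robust solver of almost linear cost would therefore solve all polynomially conditioned dense $n\times n$ systems to high accuracy in $n^{2+o(1)}$ operations. Third, for preconditioners made of few local or subdomain operations with limited set-up communication, the worst-case condition number and MinRes iteration number grow like a power of $1/\lambda$. At suitably high frequencies, this holds for simply connected polygonal domains and meshes with $h^4\ll\lambda$.

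## 1. Introduction

We ask how efficiently one can solve the problem

$$\min_{y,u}\ \frac12\int_0^T\!\!\int_{\Omega_1}|y-y_d|^2\,dx\,dt+\frac\lambda2\int_0^T\!\!\int_{\Omega_2}|u|^2\,dx\,dt$$

subject to

$$\begin{cases}\sigma\,\partial_t y-\nabla\cdot(\nu\nabla y)=\chi_{\Omega_2}u&\text{in }\Omega\times(0,T),\\ y=0&\text{on }\partial\Omega\times(0,T),\\ y(\cdot,0)=y(\cdot,T)&\text{in }\Omega .\end{cases}$$

Throughout, $\Omega=(0,1)^2$, the coefficients $\nu\ge1$ and $\sigma\ge0$ are bounded, and $0<\lambda\le1$. The state is observed on $\Omega_1$ and the control acts on $\Omega_2$.

For $\Omega_1=\Omega_2$, the multiharmonic finite element equations have preconditioners that are robust in every parameter, see [13], [12, Remark 2] and the general theory in [20]. For different domains, Kollmann and Kolmbauer [12] obtained bounds independent of the mesh, the frequency, $\nu$, $\sigma$, $\Omega_1$ and $\Omega_2$. They described the remaining dependence on $\lambda$ as the price of this generality.

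Robustness in $\lambda$ has since been proved in particular situations with limited observation or control [6, 16, 19]. The recent elliptic bounds of Haaf and Herzog [10] hold for arbitrary domains, but deteriorate like $\lambda^{-1/2}$. A robust preconditioner always exists, namely the modulus of the system matrix. The question is whether there is a cheap one. We prove the following results.

1) **Block-diagonal preconditioners.** If the underlying norm is stable under multiplication by one fixed smooth function, the order $\lambda^{-1/2}$ cannot be improved uniformly in $\nu$ (Theorem 1).

2) **Arbitrary algorithms.** Let $\nu=\sigma=1$ and fix the frequency. If the domains are arbitrary unions of elements and $\lambda$ may be any fixed power of $h$, the optimality systems have the same complexity exponent as general polynomially conditioned grid systems (Theorem 2). An almost linear solver would give an almost quadratic solver for polynomially conditioned dense systems. Finding such a solver is a long-standing open problem, see [4, 11].

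3) **Multilevel and domain decomposition preconditioners.** For a class that allows exact subdomain solves of the full optimality system, we prove an unconditional trade-off between set-up communication and convergence (Theorem 3). For $\lambda=h^{14}$ and communication proportional to the size of an interface, the worst-case condition number is at least $h^{-1}$ and the iteration number at least $h^{-1/2}$, up to logarithms. At high frequencies, growth like a power of $1/\lambda$ persists on meshes with $h^4\ll\lambda$, for simply connected Lipschitz domains as assumed in [12, Section 4.1].

The mechanism behind 2) and 3) is that of an ideal operational amplifier. As $\lambda\to0$, an observed but uncontrolled node keeps its equation and loses its unknown. A controlled but unobserved node keeps its unknown and loses its equation. What remains is a non-principal submatrix of the state operator, and such submatrices can represent arbitrary linear circuits.

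Completeness of structured linear systems was introduced by Kyng and Zhang [14], and Augenstein [1] has proved a universality theorem for Maxwell's equations. In our reduction the state operator has constant coefficients and is easy to invert. The entire instance is carried by the two domains. We use the classical planar crossover [17], and related embeddings are known for planar determinants [2]. The proof of Theorem 3 builds on the mixing of interleaved products, due to Gowers and Viola [9] and Derksen and Viola [3], and on a rescaling idea of Forster [7].

Section 2 introduces the discrete problem. Sections 3, 4 and 5 prove the three results in turn. Section 6 discusses their scope.

## 2. The model problem

### 2.1. Multiharmonic FEM

Let $\omega=2\pi/T$. The problem decouples into Fourier modes, see [12, Section 2.2]. We fix a mode $k$, put $\theta=k\omega\ge0$, and combine the cosine and sine coefficients into $y=y^c-iy^s$. The state equation is then governed by

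$$b(y,v)=\int_\Omega\big(\nu\nabla y\cdot\nabla\bar v+i\theta\sigma y\bar v\big)\,dx .$$

We divide $\Omega$ into squares of side $h$, a power of $1/2$, and cut each square along its diagonal of slope one. Let $V_h\subset H_0^1(\Omega)$ be the complex piecewise linear space with nodal basis $(\varphi_z)$. Functions in $V_h$ are identified with their nodal vectors. The domains $\Omega_1,\Omega_2$ are unions of triangles. The discrete problem is to minimize

$$\mathcal J(y,u)=\|y-y_d\|_{L_2(\Omega_1)}^2+\lambda\|u\|_{L_2(\Omega_2)}^2 \tag{1}$$

over all $(y,u)\in V_h\times L_2(\Omega_2)$ with $b(y,v)=(u,v)_{L_2(\Omega_2)}$ for every $v\in V_h$.

### 2.2. Optimality system

Let $B=K+i\theta M_\sigma$ be the matrix of $b$, and let $M_j$ be the mass matrix of $\Omega_j$. The optimal control is $u=\lambda^{-1}p|_{\Omega_2}$, where

$$\mathcal A\begin{pmatrix}y\\p\end{pmatrix}=\mathbf f,\qquad \mathcal A=\begin{pmatrix}M_1&B^*\\B&-\lambda^{-1}M_2\end{pmatrix},\qquad \mathbf f=\begin{pmatrix}\big((y_d,\varphi_z)_{L_2(\Omega_1)}\big)_z\\0\end{pmatrix}. \tag{2}$$

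This is the system of [12, Section 4.1]. We also regard $\mathcal A$ as a real symmetric matrix of size $N=4(h^{-1}-1)^2$.

A preconditioner is a real symmetric positive definite matrix $\mathcal C$. We write $\kappa(\mathcal C^{-1}\mathcal A)$ for the ratio of the largest to the smallest modulus of an eigenvalue of $\mathcal C^{-1}\mathcal A$. Euclidean norms are denoted by $|\cdot|$ and $\|\cdot\|$, the real inner product by $\langle\cdot,\cdot\rangle$, and $X[y]=\langle Xy,y\rangle$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 3. Block-diagonal preconditioning

Put $D=K+\theta M_\sigma$ and

$$\mathcal C_1=\operatorname{diag}\big(M_1+\sqrt\lambda D,\ \lambda^{-1}(M_2+\sqrt\lambda D)\big).$$

The following bound has the same order as the elliptic one in [10].

**Lemma 1** (Upper bound). *For all data, $\kappa(\mathcal C_1^{-1}\mathcal A)\le16\lambda^{-1/2}$ and $\|\mathcal A^{-1}\|\le C\lambda^{-1}h^{-2}$.*

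*Proof.* Let $\varepsilon=\lambda^{-1/2}$. After scaling $y$ and $p$ by reciprocal factors, the diagonal blocks of $\mathcal A$ are $\varepsilon M_1$ and $-\varepsilon M_2$, and those of $\mathcal C_1$ are $D+\varepsilon M_j$. Hence all eigenvalues have modulus at most 2.

Let $\mathcal A(y,p)=(f,g)$. Denote the $\mathcal C_1$-norm of $(y,p)$ by $W$ and the dual norm of $(f,g)$ by $F$. Testing with $(y,-p)$ gives
$$\varepsilon M_1[y]+\varepsilon M_2[p]\le FW .$$
We have $|y^*By|\ge D[y]/\sqrt2$, and $M_j\le D$ by Friedrichs' inequality. Testing $By=g+\varepsilon M_2p$ with $y$ therefore gives
$$D[y]\le8\varepsilon F^2+4\varepsilon^2M_2[p].$$
The analogous bound holds for $D[p]$. Thus $W^2\le16\varepsilon F^2+5\varepsilon FW$, and so $W\le8\varepsilon F$. The Euclidean bound follows because, before scaling, $\mathcal C_1\ge c\sqrt\lambda\,h^2\,\mathrm{Id}$. ∎

For a real smooth function $\phi$, let $\Phi$ be multiplication by its nodal values. Let $L_\phi(\mathcal C)$ be the operator norm of $(y,p)\mapsto(\Phi y,\Phi p)$ in the $\mathcal C$-norm. We consider the data

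$$\begin{gathered}\Omega_1=(\tfrac18,\tfrac14)^2\cup(\tfrac34,\tfrac78)^2,\qquad \Omega_2=\big((\tfrac18,\tfrac14)\times(\tfrac34,\tfrac78)\big)\cup\big((\tfrac34,\tfrac78)\times(\tfrac18,\tfrac14)\big),\\ \sigma=1,\qquad \nu=\lambda^{-1}\text{ on }\Omega_1\cup\Omega_2,\qquad\nu=1\text{ elsewhere}.\end{gathered} \tag{3}$$

**Theorem 1** (The order $\lambda^{-1/2}$ is sharp). *Fix $\theta\ge0$ and a disc $\Omega_0\subset\Omega\setminus\overline{\Omega_1\cup\Omega_2}$. There are a real $\phi\in C_c^\infty(\Omega_0)$ and $c_*>0$, depending only on $\theta$ and $\Omega_0$, with the following property. For the data (3), all $h,\lambda\le c_*$ and every preconditioner $\mathcal C=\operatorname{diag}(\mathcal C_y,\mathcal C_p)$,*

$$\kappa(\mathcal C^{-1}\mathcal A)\ge c_*\,L_\phi(\mathcal C)^{-2}\,\lambda^{-1/2}.$$

*Proof.* Let $u_0$ equal $1$ on one square of $\Omega_2$ and $-1$ on the other. Define $z_0$ on $\Omega_1$ in the same way. Let $y_h$ solve the discrete state equation with source $u_0$, and let $p_h$ solve the adjoint equation with source $z_0$.

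The mesh and the coefficients are symmetric about both diagonals of $\Omega$. Hence $y_h$ has mean zero on each square of $\Omega_1$, and $p_h$ has mean zero on each square of $\Omega_2$. Since $K[y_h]+K[p_h]\le C$, Poincaré's inequality gives
$$M_1[y_h]+M_2[p_h]\le C\lambda .$$

Scale $\mathcal C$ so that the largest eigenvalue modulus is 1, and write $\kappa$ for the condition number. Put $f=\mathcal C_yy_h$ and $(y',p')=\mathcal A^{-1}(f,0)$. Then
$$M_1[y']+\lambda^{-1}M_2[p']=\langle f,y'\rangle\le\kappa\,\mathcal C_y[y_h].$$
Consequently,
$$\mathcal C_y[y_h]=\langle M_1y',y_h\rangle+\operatorname{Re}(p',u_0)_{L_2(\Omega_2)}\le\big(\kappa\,\mathcal C_y[y_h]\big)^{1/2}\big(M_1[y_h]+\lambda\|u_0\|_{L_2}^2\big)^{1/2}.$$
Thus $\mathcal C_y[y_h]\le C\kappa\lambda$. The same argument with right-hand side $(0,\mathcal C_pp_h)$ gives
$$\mathcal C_p[p_h]\le\kappa\big(\lambda^{-1}M_2[p_h]+\|z_0\|_{L_2}^2\big)\le C\kappa .$$
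These bounds also hold after multiplying $u_0$ by a complex number of modulus one. Since $\mathcal A$ is bounded by 1 in the $\mathcal C$-norm,

$$|b(\Phi y_h,\Phi p_h)|\le C\,L_\phi(\mathcal C)^2\,\kappa\sqrt\lambda . \tag{4}$$

It remains to bound the left-hand side from below. Let $V_\infty\subset H_0^1(\Omega)$ consist of the functions that are constant on each of the four squares. Smooth functions that are constant near each square are dense in $V_\infty$. Testing with their interpolants shows that, as $(h,\lambda)\to0$, $y_h$ converges weakly to the solution $y_\infty\ne0$ of the state equation posed in $V_\infty$. The convergence is strong, because
$$\|\nabla y_h\|_{L_2}^2\le\operatorname{Re}(u_0,y_h)_{L_2}\to\|\nabla y_\infty\|_{L_2}^2 .$$
Likewise $p_h\to p_\infty\ne0$.

Both limits are analytic and not identically zero on the connected complement of the squares. Hence there is a real $\chi\in C_c^\infty(\Omega_0)$ with $\int\chi^2y_\infty\bar p_\infty\ne0$. For $\phi=\chi\cos(\tau x_1)$,
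$$b(\phi y_\infty,\phi p_\infty)=\frac{\tau^2}2\int\chi^2y_\infty\bar p_\infty\,dx+o(\tau^2)\qquad(\tau\to\infty).$$
Fix $\tau$ so that this number is nonzero. The interpolants $\Phi y_h$ and $\Phi p_h$ converge in $H^1$ to $\phi y_\infty$ and $\phi p_\infty$. So the left-hand side of (4) has a positive limit. ∎

**Remark 1.** For the data (3), $L_\phi$ is bounded independently of $h$ and $\lambda$ for $\mathcal C_1$ and for the preconditioner of [12]. A bound on $L_\phi$ is preserved under rescaling of the blocks and under sums, intersections and interpolation of norms. These operations therefore cannot produce a robust norm from such ingredients.

## 4. Domains that encode linear systems

From now on, $\nu=\sigma=1$.

### 4.1. Lattice patterns

A *grid matrix of order $n$* is a real square matrix with four unknowns at each point of $\{1,\dots,n\}^2$. Its entries lie in $[-1,1]$ and couple only points at $\ell_\infty$-distance at most 1. It has *$d$ digits* if its entries belong to $2^{-d}\mathbb Z$. No symmetry or definiteness is assumed.

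A *pattern* is a finite set $S\subset\mathbb Z^2$ such that no lattice point has all four nearest neighbours in $S$. Let $I$ and $J$ be the points of $S$ with odd and even coordinate sum, respectively. Define $H\in\mathbb R^{I\times J}$ by $H_{zz'}=1$ if $|z-z'|=1$, and $H_{zz'}=0$ otherwise. A point of $I$ is a *source point* if none of its diagonal neighbours belongs to $S$.

**Lemma 2** (Encoding). *There is an absolute integer $c_0$ with the following property. For every grid matrix $G$ of order $n$ with $d\ge1$ digits, one can construct in $O(n^2d^2)$ operations a pattern $S\subset[0,c_0nd]^2$, a matrix $E$ that places the entries of a vector at source points, and a matrix $R$ that selects entries indexed by $J$, such that:*

(i) *For every $x$ there is $\xi$ with $H\xi=EGx$ and $|\xi|\le Cd|x|$.*

(ii) *$|GR\xi-f|\le Cd\,|H\xi-Ef|$ for all $\xi$ and $f$.*

(iii) *The part of $S$ in each of the $n^2$ blocks of side $c_0d$ depends on $G$ only through the rows at the corresponding grid point. The points used by $E$ and $R$ depend only on $n$ and $d$.*

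*Proof. Step 1: a network with finitely many cell types.* A network is an array of square cells in which each common side carries at most one directed signal. Each cell defines its outgoing signals as linear combinations of its incoming signals, with coefficients in $\{0,\pm\frac12,\pm1\}$. Cells can thus copy, turn, cross, add and halve signals. With sources $\tilde f$, the signals satisfy a system $\zeta-F\zeta=\tilde f$.

Multiplication by $\sum_{j=0}^de_j2^{-j}$, where $e_j\in\{0,\pm1\}$, takes two rows of $d+1$ cells. One row distributes the input $x$. The other performs the Horner steps $t\mapsto t/2+e_jx$.

Replace each grid point by a block of $O(d)\times O(d)$ cells, in which four distinguished signals represent its unknowns. A fixed system of $O(1)$ wires per block carries these signals to the multipliers in the same and the neighbouring blocks. Sum the products so that the distinguished signals are assigned the values $x-Gx$. Let $\tilde f$ equal $f$ at the distinguished signals and zero elsewhere.

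When the distinguished signals are cut, the network is acyclic. Every signal is then bounded by a constant times the nearby unknowns. A perturbation of one signal changes $O(1)$ of the assigned values, with gain $O(1)$. As a block contains $O(d^2)$ signals, we obtain two facts:

- Every $x$ extends to a solution $\zeta$ for $f=Gx$, with $|\zeta|\le Cd|x|$.
- Every $\zeta$ with distinguished part $x$ satisfies $|Gx-f|\le Cd\,|\zeta-F\zeta-\tilde f|$.

*Step 2: plane equations for each cell.* The map of a cell can be composed from the equations $x'=0$, $x'=\pm x$ and $x''=x\pm x'$, and from the halving pair $x=x'+x''$, $x'=x''$. By making copies, we arrange that each variable occurs in at most three equations. We also arrange that each input and output is a terminal variable occurring in at most one equation.

Draw the incidence graph of variables and equations inside the cell, with the terminals next to the midpoints of the appropriate sides. Where connections carrying $x$ and $x'$ cross, take copies just before the crossing and replace it by
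$$z=x+x',\qquad x''=z-x',\qquad x'''=z-x .$$
This system has a plane drawing that exchanges the two values. We obtain a plane graph of degree at most three. Its equations have coefficients $\pm1$. For any inputs they have exactly one solution, and this solution has the required outputs.

*Step 3: passage to the lattice.* There are finitely many cell types. Give each cell the side length $2c_1$, where $c_1$ is a sufficiently large odd integer. Redraw its graph in the interior of the cell with internally disjoint lattice paths. Place the variables at even points, the equations at odd points, and the terminals at the lattice neighbours of the side midpoints.

The side midpoints are odd. At each midpoint that carries a signal, place the equation

$$\text{input of the receiving cell}-\text{output of the emitting cell}=\text{source}.$$

Now magnify the drawing by the factor 9, which preserves parity, and let $S$ consist of all lattice points on it. The only adjacencies in $S$ are those along the paths.

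An edge from a variable $x$ to an equation has odd length $2j+1$. The rows of $H$ along it force alternating values, so the equation receives $(-1)^jx$. If this sign is wrong, take a straight segment of the edge, say from $(0,0)$ to $(9,0)$, and replace $(4,0),(5,0)$ by $(3,1),(4,1),(5,1),(6,1)$. This adds 2 to the length and creates no further adjacency. The result is a pattern, and the side midpoints that carry signals are source points.

For each cell type, the solution of the interior equations is bounded by $C$ times the inputs. The difference between an output and its prescribed value vanishes on all solutions of these equations. It is therefore a fixed linear combination of their residuals.

Let $\zeta$ consist of the values at the input terminals. Let $E$ and $R$ use the midpoints and the input terminals of the distinguished signals. The two facts of Step 1 now give (i) and (ii), and (iii) holds by construction. ∎

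From now on we translate patterns by $(2,2)$, to keep them away from the boundary.

### 4.2. Domains on the scale of the mesh

**Lemma 3** (Realization on the mesh). *Let $\theta\le h^{-2}$, and let $S$ be a pattern with $hS\subset\Omega$. Let $\Omega_1$ consist of the triangles with no vertex in $hJ$, and $\Omega_2$ of those with no vertex in $hI$. Suppose that $g=H\xi$ is supported on source points, and put*

$$y_d=-\frac{\beta_1}{\beta_0}\sum_{z\in I}g_z\varphi_{hz},\qquad \beta_0=4+\frac{i\theta h^2}2,\qquad\beta_1=-1+\frac{i\theta h^2}{12}.$$

*Then the values $\hat\xi$ of the optimal state at $hJ$ satisfy $|H\hat\xi-g|\le C\sqrt\lambda\,h^{-2}|\xi|$.*

*Proof.* The matrix $B$ has the entry $\beta_0$ on its diagonal and $\beta_1$ between nearest neighbours. Its other nonzero entries join diagonal neighbours. Hence
$$B_{IJ}=\beta_1H,\qquad(By_d)_I=-\beta_1g,\qquad\|B\|\le9 .$$

Every interior node outside $hJ$ is a vertex of a triangle of $\Omega_1$. For an even node, take a triangle with its right angle there. For an odd node, choose a nearest neighbour outside $hS$ and complete the triangle with a diagonal neighbour. In the same way, every interior node outside $hI$ is a vertex of a triangle of $\Omega_2$. An element mass matrix has smallest eigenvalue $h^2/24$, so
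$$M_1[v]\ge\frac{h^2}{24}|v_{J^c}|^2,\qquad M_2[v]\ge\frac{h^2}{24}|v_{I^c}|^2 .$$
Moreover, the rows and columns of $M_1$ at $J$ vanish, as do those of $M_2$ at $I$.

Extend $\xi$ by zero and put $y^\circ=y_d+\xi$. Then $(By^\circ)_I=0$ and $|y^\circ|\le C|\xi|$. Hence $y^\circ$ is the state of a control with squared norm at most $24h^{-2}|By^\circ|^2$. Its tracking error is zero, so the minimum of (1) is at most $C\lambda h^{-2}|\xi|^2$.

For the optimal state $y$ and $e=y-y_d$, it follows that $|e_{J^c}|\le C\sqrt\lambda\,h^{-2}|\xi|$. Finally,
$$0=(By)_I=\beta_1(H\hat\xi-g)+B_{I,J^c}\,e_{J^c},$$
and $|\beta_1|\ge1$. ∎

### 4.3. Resolved, simply connected domains

The same encoding exists in the differential equation. Here the skin effect confines the interaction to nearest neighbours.

**Lemma 4** (Realization in the differential equation). *Let $a\le1/8$ be a power of $1/2$ and let $0<\delta\le a$. There are $\theta\le\delta^{-C}$, $\lambda\in[\delta^C,\delta]$, $h_0\ge\delta^C$, $\rho\in[\delta^C,a/8]$ and $\tau\in\mathbb C$ with $0<|\tau|\le1$, depending only on $a$ and $\delta$, such that the following holds.*

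*Let $S\subset[2,a^{-1}-2]^2$ be a pattern, and let $Q_z$ be the square of side $\rho$ centred at $az$. Let $\Omega_1$ and $\Omega_2$ be the unions of the $Q_z$ over $I$ and over $J$, each joined by a thin comb that is independent of $S$. Both are simply connected Lipschitz polygons. If $g=H\xi$ and $y_d=\tau\rho^{-1}\sum_{z\in I}g_z\chi_{Q_z}$, then the optimal control satisfies*

$$|H\hat\xi-g|\le\delta|\xi|,\qquad\text{where }\hat\xi_z=\rho^{-1}\int_{Q_z}u\,dx\quad(z\in J).$$

*This holds for every $h\le h_0$, and also with $H_0^1(\Omega)$ in place of $V_h$.*

*Proof.* Put $\theta=2\mu^2/a^2$ with $\mu$ large. The fundamental solution of $-\Delta+i\theta$ is $\Gamma(r)=K_0((1+i)\mu r/a)/(2\pi)$. The Bessel functions $K_0(z)$ and $K_1(z)=-K_0'(z)$ are both asymptotic to $\sqrt{\pi/(2z)}\,e^{-z}$ [5, §10.40]. Hence $e^{-2\mu}\le|\Gamma(a)|\le1$, and

$$|\Gamma(r)|+\frac a\mu|\Gamma'(r)|\le C|\Gamma(a)|\,e^{-\mu(r/a-1)}\qquad(r\ge a/2). \tag{5}$$

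Let $\mathcal S$ be the Dirichlet solution operator on $\Omega$. Its kernel is the signed sum of $\Gamma$ over all reflections of the source in the sides of $\Omega$. These reflections preserve the parity of lattice points. An odd and an even point have distance 1 or at least $\sqrt5$. Only an unreflected point of $J$ can have distance 1 from a point of $I$.

Let $\mathcal Q_I$ and $\mathcal Q_J$ be the isometries that send the unit vector at $z$ to $\chi_{Q_z}/\rho$. Put $\tilde H=\mathcal Q_IH\mathcal Q_J^*$ and $\tau=\rho^2\Gamma(a)$. Let $\mathcal T_0$ be $\mathcal S$ restricted to sources on the squares of $J$ and values on the squares of $I$. If $\mu\rho/a\le1$, then (5) and the Schur test give
$$\|\mathcal T_0/\tau-\tilde H\|\le C(\mu\rho/a+e^{-\mu}).$$
The first term bounds the variation of the kernel between neighbouring squares. The second bounds the sum over all other lattice points. Choose $\mu=\log(C/\delta)$ and a dyadic $\rho$ comparable to $\delta a/\mu$, so that this bound is at most $\delta/4$. Then $|\tau|\ge\delta^C$.

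The comb consists of horizontal strips of dyadic width $\rho'<\rho$ along the lattice rows, joined by one vertical strip at $x_1=a$. Its area is at most $C\rho'/a$. Sine expansion shows that $\mathcal S$ and $\mathcal S^*$ map $L_2$ to $H^2\subset L_\infty$ with bounds independent of $\theta$. Adding the comb therefore changes $\mathcal T_0$ by at most $C(\rho'/a)^{1/2}$. By Céa's lemma, discretization changes it by at most $C(1+\theta)h$.

We can thus choose $\rho',h_0\ge\delta^C$ such that the meshes with $h\le h_0$ resolve the domains, and the exact or discrete control-to-observation map $\mathcal T$ satisfies
$$\|\mathcal T/\tau-\tilde H\|\le\eta:=\delta/2 .$$
Put $\lambda=|\tau|^2\eta^2$. Comparing the optimal control with $\mathcal Q_J\xi$ gives
$$\|\mathcal Tu/\tau-\mathcal Q_Ig\|_{L_2}^2+\eta^2\|u\|_{L_2}^2\le2\eta^2|\xi|^2 .$$
Since $\hat\xi=\mathcal Q_J^*u$, we conclude that
$$|H\hat\xi-g|\le\|\mathcal Tu/\tau-\mathcal Q_Ig\|_{L_2}+\eta\|u\|_{L_2}\le2\eta|\xi|.\qquad∎$$

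### 4.4. Complexity of the optimality system

**Proposition 1** (Simulation). *Let $G$ be a grid matrix of order $n$ with $d$ digits, and let $Gx=f$. Let $a$ be a power of $1/2$ with $a^{-1}\ge c_0nd+4$. Realize the pattern of Lemma 2, with $g=Ef$, either*

(a) *by Lemma 3, with $h=a$ and $\delta:=\sqrt\lambda\,h^{-2}$, or*

(b) *by Lemma 4.*

*Then $\hat x=\operatorname{Re}R\hat\xi$ satisfies $|G\hat x-f|\le Cd^2\delta|x|$.*

*Proof.* Take $\xi$ from Lemma 2(i), apply Lemma 3 or Lemma 4, and then use Lemma 2(ii). ∎

Up to logarithms, the optimality system can thus simulate every grid system with $O(\log n)$ digits and $\|G^{-1}\|\le h^2\lambda^{-1/2}$.

We compare three families of systems. Each has a size $N$ and a parameter $\varkappa\ge1$.

- *Control systems:* (2) with $\nu=\sigma=1$, a fixed $\theta\ge0$, arbitrary unions of triangles $\Omega_1,\Omega_2$, and $N^{-\varkappa}\le\lambda\le1$.
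- *Grid systems:* grid matrices of order $n$, with $N=4n^2$ and $\|G^{-1}\|\le N^\varkappa$.
- *Dense systems:* matrices $W\in[-1,1]^{n\times n}$, with $N=n^2$ and $\|W^{-1}\|\le N^\varkappa$.

The *exponent* of a family is the infimum of all $\alpha$ such that, for every fixed $\varkappa$, its systems can be solved with relative Euclidean error $N^{-\varkappa}$ in $O(N^\alpha)$ arithmetic operations and comparisons. Any set-up is included in this count.

**Theorem 2** (Completeness). *For every fixed $\theta\ge0$,*

$$\alpha_{\rm control}=\alpha_{\rm grid}\ge\alpha_{\rm dense}.$$

*Moreover, a solver for the control systems with cost $N^{1+o(1)}$ for each $\varkappa$ gives a solver for the dense systems with cost $n^{2+o(1)}$ for each $\varkappa$.*

*Proof.* In this proof, constants may depend on $\varkappa$ and $\theta$. The matrix $c\lambda\mathcal A$ is a grid matrix, and its inverse is polynomially bounded by Lemma 1. Hence $\alpha_{\rm control}\le\alpha_{\rm grid}$.

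Conversely, let a grid system be given. Truncating $G$ to $d=C\log n$ digits changes its solution by less than a third of the permitted error. Apply Proposition 1(a) with $h^{-1}=O(nd)$ and $\lambda=n^{-C}$. The exact solution of (2) then yields the solution of the truncated system within another third. By Lemma 1 its norm is at most $n^C|f|$, so it suffices to solve (2) with relative error $n^{-C}$. This system has $O(n^2\log^2n)$ unknowns and is constructed in as many operations. Hence $\alpha_{\rm grid}\le\alpha_{\rm control}$.

Finally, let $Wx=f$ be a dense system. Use two unknowns $s_{ij},t_{ij}$ at each grid point and set the other two to zero. For $i\ne j$, impose
$$s_{ij}=s_{i'j},\qquad t_{ij}=t_{ij'}+W_{ij}s_{ij}.$$
Here $i'$ is the neighbour of $i$ closer to $j$, and $j'$ is the neighbour of $j$ farther from $i$. Values outside the grid are zero. On the diagonal, impose
$$t_{ii}=0,\qquad t_{i,i-1}+t_{i,i+1}+W_{ii}s_{ii}=f_i .$$
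This is a grid system of order $n$, and its solution has $s_{jj}=x_j$. For an arbitrary right-hand side, elimination along the rows and columns leaves a system with matrix $W$ and amplifies the data by at most $n^C$. Therefore $\|G^{-1}\|\le n^C(1+\|W^{-1}\|)$, and $\alpha_{\rm dense}\le\alpha_{\rm grid}$.

Both reductions increase the size only by logarithmic factors, which gives the last assertion. ∎

**Remark 2** (Direct solvers). Let $\omega_{\rm mm}$ be the exponent of matrix multiplication. Nested dissection [15], applied to $\mathcal A^2$ with fast matrix multiplication, gives $\alpha_{\rm control}\le\omega_{\rm mm}/2$. A $\lambda$-robust iterative method with any smaller exponent would solve the dense systems faster than matrices can be multiplied.

## 5. Condition number and MinRes convergence rate

Theorem 2 covers all algorithms, but it is a reduction. We now prove unconditional bounds for a large class of preconditioners, which need not be block-diagonal.

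### 5.1. A class of preconditioners

Fix $h$, $\theta$ and $\lambda$. A *configuration* is a pair $(\Omega_1,\Omega_2)$. Its *left data* are the intersections of these sets with $\{x_1<2/3\}$, and its *right data* are the intersections with $\{x_1>1/3\}$. A function of the configuration is *one-sided* if it depends on only one of the two. It has *separation rank* at most $r$ on a set of configurations if it equals there a sum of $r$ products of a left and a right function. The rank of a sum is at most the sum of the ranks, and the rank of a product is at most their product.

A *set-up with $s$ bits* is a deterministic dialogue of at most $s$ bits between two parties who know the left and the right data. Their own computations are unrestricted. The transcripts divide the configurations into at most $2^s$ classes. Each class is described by one condition on the left data and one on the right data.

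**Definition 1.** Let $q\ge1$. A rule that assigns a preconditioner $\mathcal C$ to each configuration has *type $(s,q)$* if $\|\mathcal C\|\,\|\mathcal C^{-1}\|\le N^q$ and there is a set-up with $s$ bits with the following property. On each class, $\mathcal C^{-1}$ is a positive multiple of a matrix $Z$ whose entries have separation rank at most $N^q$. The multiple may depend on the configuration in any way.

A formula that combines $q$ one-sided matrices of size at most $N$ by sums and products has entries of rank at most $N^q$. This allows the following ingredients.

- Matrices independent of the domains, such as the exact inverse of the preconditioner of [12].
- Exact solves of (2) on subdomains of diameter less than $1/3$, with any locally determined transmission conditions. A sum of such solves over all subdomains is a sum of two one-sided matrices. The same holds for $\mathcal A$ and for local block Jacobi smoothers.
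- Coarse solves. By Cramer's rule, inverting a $j\times j$ matrix multiplies the exponent of $N$ by $O(j)$. The denominator is absorbed into the scalar multiple.

In particular, a geometric V-cycle with a fixed number of local smoothing steps has $s=0$ and $q=O(\log N)$, provided that it is positive definite and polynomially conditioned.

### 5.2. Interleaved products

Let $m\ge2$ and $t=m(m-1)/2$. For tuples $U,V\in\mathrm U(m)^\ell$ of unitary matrices, put
$$P(U,V)=V_\ell U_\ell\cdots V_1U_1 .$$
In the next lemma, separation rank refers to the variables $U$ and $V$. The orthogonality computation in its proof is that of [3].

**Lemma 5** (Rank bound). *Let $\mathcal U,\mathcal V\subset\mathrm U(m)^\ell$ be measurable sets whose Haar measures have product at least $2^{-s}$. Let $Y$ and $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_m)$, with $\Delta_j>0$, be $m\times m$ matrix functions on $\mathcal U\times\mathcal V$. Assume that they are constant on the cells of a product of two finite measurable partitions, that their entries have separation rank at most $r$, and that*
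$$\|Y\Delta^{-1}-P\|\le\frac1{4t}\qquad\text{on }\mathcal U\times\mathcal V .$$
*Then $\log_2(mr)\ge\ell-1-(s+4)/(2t)$.*

*Proof.* The space $(\mathbb C^m)^{\otimes t}$ contains an irreducible $\mathrm{GL}(m)$-module with highest weight $(m-1,\dots,1,0)$, which remains irreducible under $\mathrm U(m)$. By Weyl's dimension formula [8, Theorem 6.3], its dimension is
$$\prod_{i<j}\frac{2(j-i)}{j-i}=2^t .$$
Let $\pi(X)$ be the restriction of $X^{\otimes t}$ to this module. Choose an orthonormal basis whose first element $v$ is a highest weight vector.

Let $k_e(U,V)$ be the $e$-th coordinate of $\pi(P)v$. With $e_0=1$ and $e_{2\ell}=e$,
$$k_e=\sum_{e_1,\dots,e_{2\ell-1}}\ \prod_{j=1}^\ell\pi(U_j)_{e_{2j-1}e_{2j-2}}\ \prod_{j=1}^\ell\pi(V_j)_{e_{2j}e_{2j-1}} .$$
By Schur orthogonality, the first products are mutually orthogonal functions of $U$, each of norm $2^{-t\ell/2}$. The same holds for the second products as functions of $V$. The integral operator with kernel $k_e$ therefore has norm $2^{-t\ell}$. From now on we use the normalized measures on $\mathcal U$ and $\mathcal V$. For these, its norm is at most $2^{s/2-t\ell}$.

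Put $X=Y\Delta^{-1}$ and $w=\prod_j\Delta_j^{m-j}$. Since $v$ is a weight vector,
$$\pi(Y)v=w\,\pi(X)v .$$
The function $w$ has rank at most $r^t$. Each coordinate $f_e$ of $\pi(Y)v$ is a homogeneous polynomial of degree $t$ in the entries of $Y$, so it has rank at most $(m^2r)^t$. Moreover, $\|\pi(X)-\pi(P)\|\le(1+\frac1{4t})^t-1\le\frac12$. Hence

$$|f_e|\le\tfrac32w,\qquad\operatorname{Re}\sum_ef_e\bar k_e\ge\tfrac12w . \tag{6}$$

By Sinkhorn's theorem [18], a positive matrix can be scaled by positive diagonal matrices to any prescribed positive row and column sums with equal totals. We may therefore multiply $w$ and all $f_e$ by a positive function of $U$ and a positive function of $V$ so that both marginals of $w$ equal 1. This preserves (6) and the ranks.

By the Schur test, $w$ now has operator norm at most 1. Thus $\|w\|_{L_2}\le r^{t/2}$. The trace norm of $f_e$ is at most the square root of its rank times its $L_2$-norm, and hence at most $\frac32(mr)^t$. Integrating (6) and using the duality of the trace norm and the operator norm, we obtain
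$$\tfrac12\le2^t\cdot\tfrac32(mr)^t\cdot2^{s/2-t\ell}.$$
Taking logarithms gives the claim. ∎

### 5.3. The lower bound

**Theorem 3** (No robust preconditioner with a small set-up). *Let $\nu=\sigma=1$. There are absolute constants $c,C,\gamma>0$ and a sequence $(\lambda_i,\theta_i)$ with $\lambda_i\to0$ such that the following holds in each of two cases.*

(a) *$h\le c$, $\theta\le h^{-2}$, $\lambda=h^{14}$ and $n_*=c/(h\log(1/h))$. All configurations are admitted.*

(b) *$(\lambda,\theta)=(\lambda_i,\theta_i)$, $h\le\lambda^C$ and $n_*=\lambda^{-\gamma}$. Only configurations of two simply connected Lipschitz polygons are admitted.*

*Take any preconditioner of type $(s,q)$, and put*

$$\Lambda=\frac{n_*^2}{(n_*+s)\,q^3\log^3N}.$$

*Then $\kappa(\mathcal C^{-1}\mathcal A)\ge c\Lambda$ for some admitted configuration. If $j$ MinRes steps in exact arithmetic halve the $\mathcal C^{-1}$-norm of every initial residual for every admitted configuration, then $j\ge c\sqrt\Lambda$.*

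*Proof. Step 1: parameters.* In case (a), put $a=h$. In case (b), let $a$ run through the sufficiently small powers of $1/2$, and take $\lambda,\theta$ from Lemma 4 with $\delta=a^5$. In both cases Proposition 1 applies with $\delta=a^5$, and $\lambda\ge N^{-C}$. Put
$$d=5\log_2\frac1a,\qquad n=\Big\lfloor\frac{a^{-1}-4}{c_0d}\Big\rfloor,\qquad m=\Big\lceil32\Big(1+\frac sn\Big)\Big\rceil,\qquad\ell=\Big\lfloor\frac n{4m}\Big\rfloor .$$
For suitable constants we have $n\ge n_*$. If $8m>n$, then $\Lambda\le C$ and there is nothing to prove. Otherwise,

$$\ell\ge\frac n{8m}\ge\frac{c\,n^2}{n+s},\qquad t\ell\ge\frac{mn}{32}\ge s+4 . \tag{7}$$

*Step 2: the configurations.* Given $U,V\in\mathrm U(m)^\ell$, let $W_1,\dots,W_{2\ell}$ be the real $2m\times2m$ forms of $U_1,V_1,\dots,U_\ell,V_\ell$, truncated to $d$ digits. Every consecutive product of these matrices has norm at most 2. The full product differs from the real form of $P$ by at most $2na^5$.

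We build a grid system of order $n$ that applies these matrices in turn. Divide the first $4m\ell$ rows of the grid into $2\ell$ bands of $2m$ rows. In band $i$, place $W_i$ in the first $2m$ columns if $i$ is odd, and in the last $2m$ columns if $i$ is even. Use one vertical and one horizontal unknown at each grid point.

The vertical unknowns copy the input of $W_i$ down its columns. The horizontal unknowns accumulate the row sums and then copy them across the grid. Each sum turns downward at the corresponding column on the other side and enters the next band. All unused unknowns are set to zero.

In the order of evaluation, the resulting matrix $G$ is unit triangular. Each nonzero entry of $G^{-1}$ is a product of a row vector, a possibly empty consecutive product of the $W_i$, and a column vector. The two vectors are unit vectors or parts of a row or column of some $W_i$. So all entries of $G^{-1}$ are bounded by $C$, and its rows and columns have norm at most $Cn$.

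Apply Proposition 1 with each of the $m$ real unit vectors of $\mathbb C^m$ as input. Each entry of $\hat x$ has error at most $Cn^2d^2a^5\le Ca^3$. The outputs of the last band form a matrix $X\in\mathbb C^{m\times m}$ with

$$\|X-P\|\le Cma^3+2na^5\le\frac1{8t}. \tag{8}$$

The last inequality holds for small $a$, because $ma\le na\le1/d$.

The columns of $X$ are obtained from the $m$ solutions of (2) by a fixed real-linear map of norm at most $N^C$. The right-hand sides $\mathbf f$ have norm at most $N^C$. Their entries, like those of $\mathcal A$, have separation rank at most 2.

Since $2m\le n/4$, Lemma 2(iii) shows that the left data depend only on $U$ and the right data only on $V$. Some class of the set-up therefore corresponds to a product set $\mathcal U\times\mathcal V$ of measure at least $2^{-s}$. We work on this set.

*Step 3: accurate solutions have large rank.* Let $e=\lceil Cq\log N\rceil$ with $C$ large. Suppose that, for each of the $m$ right-hand sides, an approximation $\mathbf w$ satisfies

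$$\|\mathbf f-\mathcal A\mathbf w\|_Z\le2^{-e}\|\mathbf f\|_Z . \tag{9}$$

Suppose also that $\mathbf w$ is a vector divided by a positive scalar, and that this scalar and the entries of the vector have separation rank at most $r$.

By Lemma 1 and Definition 1, the Euclidean error of $\mathbf w$ is at most $N^{C+q}2^{-e}$. Using these approximations therefore changes $X$ by at most $1/(8t)$. By (8), Lemma 5 applies with rank $Nr$. Together with (7), it gives

$$\frac{n^2}{n+s}\le C\log(Nr). \tag{10}$$

*Step 4: the condition number.* Let $\kappa$ bound all the condition numbers. The eigenvalues of $F=(Z\mathcal A)^2$ lie in $[\mu/\kappa^2,\mu]$, where $\mu$ is the largest one. Put
$$i=\lceil\log_2N\rceil,\qquad\hat\mu=\operatorname{tr}F^{i+1}/\operatorname{tr}F^i .$$
Successive trace ratios are nondecreasing and bounded by $\mu$. The product of the first $i+1$ of them is at least $\mu^{i+1}/N$. Hence $\mu/2\le\hat\mu\le\mu$.

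There is a scaled Chebyshev polynomial $1-z\psi(z)$, of degree at most $C\kappa e$, that is bounded by $2^{-e}$ on $[\kappa^{-2},2]$. The matrix $\mathcal AZ$ is self-adjoint in the $Z$-inner product. Therefore
$$\mathbf w=\hat\mu^{-1}\psi(F/\hat\mu)\,Z\mathcal AZ\,\mathbf f$$
satisfies (9). Clearing the powers of $\operatorname{tr}F^{i+1}$ from the denominators gives a representation with
$$\log r\le C\kappa e\cdot i\cdot q\log N\le C\kappa q^2\log^3N .$$
Now (10) proves the first assertion.

*Step 5: MinRes.* By the minimal residual property, $j'=j(e+1)$ steps reduce the residual by the factor $2^{-e-1}$. Let $\mathcal K$ be the matrix with columns $(Z\mathcal A)^iZ\mathbf f$ for $0\le i<j'$. As $\eta\downarrow0$, the vectors
$$\mathbf w=\mathcal K\big(\mathcal K^T\mathcal AZ\mathcal A\mathcal K+\eta\,\mathrm{Id}\big)^{-1}\mathcal K^T\mathcal AZ\,\mathbf f$$
converge to the $j'$-th MinRes iterate with initial guess zero. There are finitely many configurations, so a single $\eta>0$ gives (9) for all of them.

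The inverted matrix has size $j'$, positive determinant, and entries of rank at most $N^{Cqj'}$. Cramer's rule gives a representation with
$$\log r\le Cq\,j'^2\log N\le Cq^3j^2\log^3N .$$
Now (10) proves the second assertion. ∎

**Remark 3** (Sharpness in $s$). In case (a), let $q$ be polylogarithmic in $N$. A bounded condition number or iteration number then requires $s\ge h^{-2}/\operatorname{polylog}(1/h)$. This is sharp up to logarithms. With $O(h^{-2})$ bits the parties can exchange the complete domains and use $\mathcal C=|\mathcal A|$.

## 6. Conclusion and Outlook

**Summary and conclusion.** The loss of robustness in [12] has causes in the control problem itself. For block-diagonal norms that admit smooth cut-offs, the price of uniformity in the other data is exactly $\lambda^{-1/2}$. With constant coefficients, the two domains alone can encode a general grid system. This rules out robust preconditioners of small type, and it ties every other robust solver to the complexity of dense linear algebra.

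**Outlook.** All three results are worst-case statements. Theorem 1 uses a coefficient contrast of $1/\lambda$. Theorem 2 uses domains with detail on the scale of the mesh and $\lambda\ll h^4$. Theorem 3(b) uses increasingly intricate polygons and growing frequencies, and its bound weakens logarithmically under mesh refinement. The results do not exclude robust solvers for fixed domains with constant coefficients, nor solvers of linear cost for $\lambda\ge h^4$ with a larger set-up. The exponents $14$ and $\gamma$ have not been optimized.
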